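# Permutation Groups Beyond Pairwise Dependencies: Near-Optimal Covering and the Cost of Exact Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-sensitive aggregator reads the $n$ neighbors of a node in some order. Huang et al. showed that one ring of neighbors, moved by a cyclic group of order at most $n$, places every ordered pair in consecutive positions. We ask how large the group must be when pairs are replaced by $k$-tuples. For fixed $k$ and all large $n$, we construct a group of order $n^{k-1+o(1)}$ that covers all $k$-tuples and is asymptotically uniform in total variation. The exponent is optimal. For exact uniformity, in contrast, the least order is $(n-1)!/2$ whenever $n\ge26$ and $5\le k\le n-3$, and for almost all $n$ when $k=3$. For $k=4$ we determine the least order for all large $n$. To do so, we prove for large $q$ White's conjecture that the action of $\mathrm{PGL}_2(q)$ on the projective line can be sequenced.

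## 1 Introduction

The output of a graph neural network should not depend on how the neighbors of a node are numbered. Sequence models do depend on the numbering, and averaging them over all $n!$ orderings [1] is intractable. PG-GNN, introduced by Huang, Wang, Li and He [2], averages over a small *group* of orderings instead. It arranges the neighbors in a ring and applies a cyclic group of order $n-1$ or $n$, so that every 2-ary dependency appears as a consecutive pair.

Its authors observe that this gives no invariance to dependencies of higher order. It is natural to ask whether a different group would do better: **how large must a permutation group be for the orbit of one ring to cover all $k$-ary dependencies, and how large to cover them equally often?** Counting gives a lower bound of about $n^{k-1}$. A $k$-transitive group would suffice, but for $k\ge4$ and $n\ge25$ every such group has order at least $n!/2$.

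However, a ring has $n$ sets of consecutive positions, so the group may have as many as $n$ orbits on $k$-tuples. We show that this freedom is enough to meet the counting bound up to a factor $n^{o(1)}$, for every fixed $k$ and every large $n$. Exact invariance behaves very differently. At $k=4$ the counting bound is attained with equality when $n-2$ is a large prime power, whereas from $k=5$ onward the group must contain the alternating group $\mathcal A_{n-1}$.

## 2 Related Work

**Permutation-Sensitive Aggregation.** Janossy pooling [1] obtains invariance by averaging over all orderings, or over all $k$-tuples in its $k$-ary form. The sampling scheme of PG-GNN [2] rests on Walecki's decomposition of the complete graph and treats $k=2$.

**Sequencing Groups and Group Actions.** For $k=2$, the corresponding classical notion is Gordon's sequenceable group [3]. Müyesser and Pokrovskiy [4] proved that all large non-abelian groups are sequenceable. The closest work to ours is by White [5], who extended the notion to sharply $(k-1)$-transitive actions and also discussed non-sharp variants. He gave an explicit solution for $k=3$ over prime fields. For $k=4$, he conjectured that $\mathrm{PGL}_2(q)$ can be sequenced for all $q>7$, and verified this by computer for $q<100$.

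**Designs Without Group Structure.** Kuperberg, Lovett and Peled [6] proved that exactly $k$-wise uniform *sets* of $n^{O(k)}$ permutations exist. Lang, Piga and Sanhueza-Matamala [7], and independently Keevash and Staden (see [7]), recently extended Walecki's theorem to large complete hypergraphs. These results do not require the family to be an orbit of a group.

***Relation to This Work.*** (*i*) We assume no transitivity, and our near-optimal groups exist for every fixed $k$ and all large $n$. (*ii*) Our lower bounds apply to all permutation groups. Together with [6], they show that requiring a group raises the cost of exact invariance from polynomial to factorial. (*iii*) We prove White's conjecture on $\mathrm{PGL}_2(q)$ for all but finitely many $q$.

## 3 Modeling Higher-Order Dependencies via Permutation Groups

We first define covering and exactness, and show why cyclic groups stop at pairs. We then construct near-optimal groups and analyze exact invariance.

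### 3.1 Preliminaries

Let $S=[n]$ be the set of neighbors, and let $S^{(k)}$ be the set of ordered $k$-tuples of distinct neighbors. Its size is $(n)_k=n(n-1)\cdots(n-k+1)$. An *arrangement* is a ring $\boldsymbol u=(u_i)_{i\in\mathbb Z_n}$ listing $S$. Its *windows* are the $n$ tuples $(u_i,\dots,u_{i+k-1})$. Background on groups is given in Appendix A.

Let $\mathfrak G\le\mathcal S_n$. For each orbit $O$ of $\mathfrak G$ on $S^{(k)}$, let $w_O$ be the number of windows in $O$. Apply a uniformly random element of $\mathfrak G$ to a uniformly random window. The total variation distance of the result from the uniform distribution on $S^{(k)}$ is
$$\operatorname{err}_k=\frac12\sum_O\left|\frac{w_O}{n}-\frac{|O|}{(n)_k}\right|.$$
The pair $(\mathfrak G,\boldsymbol u)$ is *$k$-covering* if every $w_O\ge1$. It is *$k$-exact* if $\operatorname{err}_k=0$, that is, if
$$|O|=w_O\,(n-1)_{k-1}\quad\text{for every orbit }O.\tag{1}$$
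By taking marginals, a $k$-exact pair is $j$-exact for all $j\le k$. We write $E_k(n)$ for the least order of a group in a $k$-exact pair.

These notions describe the aggregator
$$F_\phi(\boldsymbol h)=\frac1{n|\mathfrak G|}\sum_{g\in\mathfrak G}\sum_{i\in\mathbb Z_n}\phi(\boldsymbol h_{gu_i},\dots,\boldsymbol h_{gu_{i+k-1}}).\tag{2}$$
Over all features $\boldsymbol h$ and all $[0,1]$-valued $\phi$, its largest deviation from $k$-ary Janossy pooling is $\operatorname{err}_k$. It is permutation-invariant for every $\phi$ if and only if the pair is $k$-exact. Both facts follow by taking distinct features and indicator functions $\phi$.

At most $n|\mathfrak G|$ tuples occur in Eq. (2). Hence
$$|\mathfrak G|\ge(1-\operatorname{err}_k)(n-1)_{k-1},\qquad\text{and}\qquad |\mathfrak G|\ge(n-1)_{k-1}\ \text{ for covering pairs}.\tag{3}$$

### 3.2 The Limit of Cyclic Groups

The pair used in [2] is 2-covering, and it is 2-exact for odd $n$. No choice of generator extends this to triples.

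**Proposition 1.** *If $n\ge7$, no pair with an abelian group is 3-covering.*

*Proof.* On an orbit of $m$ nodes, an abelian group induces a regular group. It therefore has $(m-1)(m-2)$ orbits on triples of these nodes. Only $m$ windows start at these nodes, so covering forces $m\le3$. Every orbit on $S^{(3)}$ then has size at most 27. Thus $(n)_3\le27n$, which gives $n\le6$. ∎

### 3.3 A Near-Optimal Sampling Strategy

The following theorem shows that the exponent in Eq. (3) is attained.

**Theorem 2.** *Fix $k\ge3$, and let $\Lambda=(\ln n)^{1-1/k}/\ln\ln n$. For every sufficiently large $n$:*

*(a) there is a $k$-covering pair with $|\mathfrak G|\le n^{k-1}e^{O(\Lambda)}$ and $\operatorname{err}_k\le e^{-\Omega(\Lambda)}$;*

*(b) for fixed $0<\theta<1$, there is a $k$-covering pair with $|\mathfrak G|\le n^{k-1+\theta+o(1)}$ and $\operatorname{err}_k\le n^{-\theta/2+o(1)}$.*

The idea is to label nodes by words in $\mathbb Z_p^N$, acted on by translations and coordinate permutations. When $N$ is a suitable multiple of $p^{k-2}$, this group has fewer orbits on $k$-tuples than there are words. Its order $p^NN!$ is then roughly $(p^N)^{k-1}$. Combining different primes produces every large degree $n$, and a slightly modified random ring meets all the orbits. The full proof is in Appendix B.

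### 3.4 Exact Invariance Analysis

Theorem 2 allows polynomially small error at polynomial cost. Zero error leaves very few groups.

**Theorem 3.** *Let $n\ge26$ and $4\le k\le n-3$, and let $(\mathfrak G,\boldsymbol u)$ be $k$-exact. Then one of the following holds:*

*(a) $\mathfrak G$ contains the alternating group on some $n-1$ nodes;*

*(b) $k=4$, and $\mathfrak G$ fixes one node and acts on the others as $\mathrm{AGL}_d(2)$ with $n=2^d+1$, or as a 3-transitive subgroup of $\mathrm{P\Gamma L}_2(q)$ with $n=q+2$.*

The main step concerns intransitive groups. If a set of between 2 and $n-2$ nodes is invariant, a certain determinant of window counts is an integer strictly between $-1$ and $0$, which is impossible. Divisibility then reduces the remaining cases to known lists of groups (Appendix C).

Whether the projective case occurs is White's sequencing problem, which we solve for large $q$.

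**Theorem 4.** *For every sufficiently large prime power $q$, the $q+1$ points of the projective line over $\mathbb F_q$ can be ordered so that the $q-2$ cross-ratios of four consecutive points are all distinct.*

The proof, in Appendix D, builds short paths that can exchange one point, or one cross-ratio, for another. These turn an almost complete ordering into a complete one. Theorems 3 and 4 give the exact cost, as shown in Appendix E.

**Corollary 5.** *If $n\ge26$ and $5\le k\le n-3$, then $E_k(n)=(n-1)!/2$. For all sufficiently large $n$,*
$$E_4(n)=\begin{cases}(n-1)(n-2)(n-3)&\text{if $n-2$ is a prime power},\\ |\mathrm{AGL}_d(2)|&\text{if $n-1=2^d$ and $n-2$ is not a prime power},\\ (n-1)!/2&\text{otherwise.}\end{cases}$$

For typical $n$, the factorial cost already appears at triples (Appendix F).

**Theorem 6.** *$E_3(n)=(n-1)!/2$ for all but $O(X/\ln X)$ integers $n\le X$.*

**Complexity.** Table 1 summarizes the number of permutations required.

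*Table 1: Least group order, for fixed $k$ and large $n$.*

| $k$ | Covering with $\operatorname{err}_k\to0$ | Exact |
|---|---|---|
| 2 (from [2]) | $n-1$ or $n$ | $n-1$ for odd $n$ |
| 3 | $n^{2+o(1)}$ | $(n-1)!/2$ for almost all $n$ |
| 4 | $n^{3+o(1)}$ | $(n-1)_3$, $n^{\Theta(\ln n)}$ or $(n-1)!/2$, as in Corollary 5 |
| $\ge5$ | $n^{k-1+o(1)}$ | $(n-1)!/2$ |

## 4 Conclusion and Future Work

One group acting on one ring can cover dependencies of any fixed order at nearly the counting bound. Beyond order four, it can balance them exactly only at factorial cost. These results concern which consecutive tuples are presented and how often, as in Eq. (2). They do not assert invariance of an arbitrary recurrent network, and Theorems 2 and 4 are asymptotic, with constants that we have not optimized.

It remains open whether the factor $e^{O(\Lambda)}$ in Theorem 2 can be replaced by a constant. The exceptional values of $E_3(n)$ and the finitely many remaining cases of White's conjecture on $\mathrm{PGL}_2(q)$ are also open.

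## Appendix A. Background on Multiply Transitive Groups

A group is *$j$-transitive* if it has one orbit on $j$-tuples of distinct points, and *sharply* $j$-transitive if these tuples also have trivial stabilizers.

The affine group $\mathrm{AGL}_d(2)$ is 3-transitive on $\mathbb F_2^d$. For $d\ge3$ it has two orbits on 4-tuples, according to whether their sum is zero. The Möbius group $\mathrm{PGL}_2(q)$ is sharply 3-transitive on $\mathbb F_q\cup\{\infty\}$. Adjoining field automorphisms gives $\mathrm{P\Gamma L}_2(q)$, whose three-point stabilizers have order $\log_pq$, where $p$ is the characteristic.

The following results rest on the classification of finite simple groups. Theorems 2 and 4 do not use them.

**Theorem A.1** (see [8]). *A 3-transitive group of degree $N\ge25$ that does not contain $\mathcal A_N$ is either $\mathrm{AGL}_d(2)$ with $N=2^d$, or a subgroup of $\mathrm{P\Gamma L}_2(q)$ with $N=q+1$. It is not 4-transitive.*

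**Theorem A.2** ([9], Proposition 4 and the remarks after it). *Suppose a group is 2-transitive and its two-point stabilizers have orbits of equal size on the remaining points. Then it is 3-transitive, or is a subgroup of $\mathrm{P\Gamma L}_2(q)$ of degree $q+1$, or has trivial three-point stabilizers.*

**Theorem A.3** ([10]). *Only $O(X/\ln X)$ integers $N\le X$ are degrees of primitive groups, and in particular of 2-transitive groups, other than $\mathcal A_N$ and $\mathcal S_N$.*

## Appendix B. Proof of Theorem 2

**Lemma B.1.** *Suppose $\mathfrak G$ has $r$ orbits on $S^{(k)}$, and each of its orbits on $S$ has at least $2k^2r$ nodes. Then some arrangement is $k$-covering with $\operatorname{err}_k\le3k\sqrt{r/n}$.*

*Proof.* We first choose disjoint representatives of the $r$ orbits, by the standard separation argument (cf. [11]). If fewer than $kr$ nodes have been used, a random image of any $k$-tuple meets them with probability less than $k\cdot kr/(2k^2r)<1$. So the representatives can be chosen greedily.

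Next take a uniformly random arrangement, and let $\pi_O=|O|/(n)_k$, so that $\mathbb Ew_O=n\pi_O$. Each window overlaps $2k-1$ windows, itself included. Two disjoint windows both lie in $O$ with probability at most
$$\frac{|O|^2}{(n)_{2k}}\le\frac{\pi_O^2}{1-k^2/n}\le\pi_O^2\left(1+\frac{2k^2}n\right).$$
Hence $\operatorname{Var}w_O\le(2k-1)n\pi_O+2k^2n\pi_O^2\le3k^2n\pi_O$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{err}_k\le\tfrac12\sum_Ok\sqrt{3\pi_O/n}\le k\sqrt{r/n}.$$

Fix an arrangement satisfying this bound. Remove the $kr$ chosen nodes, and reinsert the representatives one after another at a single place. The new arrangement is covering. At most $k^2r+k\le2k^2r$ windows have changed, so the error has grown by at most $2k^2r/n\le2k\sqrt{r/n}$. ∎

**Proof of Theorem 2.** Implied constants may depend on $k$ and $\theta$.

*Step 1: the basic groups.* For a prime $p$, let $\mathfrak W_p=\mathbb Z_p^N\rtimes\mathcal S_N$ act on $\Delta_p=\mathbb Z_p^N$, where $N=N_p$ is chosen below. This action is transitive of degree $d_p=p^N$.

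An element of $\Delta_p^k$ is a $k\times N$ matrix. Its orbit is specified by the multiset of its columns modulo constant columns. With $M=p^{k-1}$, the number of orbits on $\Delta_p^k$ is therefore $R_p=\binom{M+N-1}{N}$, and
$$R_p\le\big(e(1+M/N)\big)^N,\qquad |\mathfrak W_p|\,R_p=p^N\prod_{i=0}^{N-1}(M+i)\le d_p^k\,e^{N^2/(2M)}.\tag{4}$$

*Step 2: reaching degree $n$.* Suppose $N_p=\Theta(p^\kappa)$ for a fixed $\kappa\ge1$. Let $s$ be the largest prime for which $D=\prod_{p\le s}d_p$ satisfies $sD\le n$, and put $A=s^\kappa\ln s$. Each $d_p$ with $p\le s$ is $e^{O(A)}$. By Bertrand's postulate and the maximality of $s$, so is $n/D$. Chebyshev's estimates then give $\ln n=\Theta(s^{\kappa+1})$.

For each $p\le s$, choose $a_p\in[1,d_p]$ with $a_pD/d_p\equiv n\pmod{d_p}$. The sum $\sum_pa_pD/d_p$ is congruent to $n$ modulo $D$ and is at most $sD\le n$. Hence
$$n=a_0D+\sum_{p\le s}a_pD/d_p$$
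for an integer $0\le a_0\le n/D$.

Identify $S$ with $a_0$ copies of $\Delta=\prod_{p\le s}\Delta_p$ together with, for each $p$, $a_p$ copies of the product with $\Delta_p$ omitted. Let $\mathfrak G$ be the group induced on $S$ by $\prod_{p\le s}\mathfrak W_p$.

There are $e^{O(A)}$ orbits on $S$, each of size at least $ne^{-O(A)}$. Any product of $k$ of them is an equivariant image of $\Delta^k$, which has $\prod_pR_p$ orbits. Thus
$$r\le ne^{O(A)}\prod_{p\le s}R_p/d_p.$$
Consequently, if $\prod_pR_p/d_p\le e^{-B}$ with $B/A\to\infty$, then Lemma B.1 gives a covering arrangement with
$$\operatorname{err}_k\le e^{-(1/2-o(1))B}.\tag{5}$$

*Step 3: part (a).* Let $\rho(N)=\binom{M+N-1}{N}p^{-N}$ and $b_p=p^{k-3+1/k}$. Let $N_p$ be the least $N$ with $\rho(N)\le e^{-b_p}$. Since $\rho(N)\ge(M/(Np))^N$, we have $N_p>p^{k-2}$.

The ratio
$$\frac{\rho(N+1)}{\rho(N)}=\frac{M+N}{(N+1)p}$$
is always at least $1/p$. It is at most $3/4$ for $N\ge N_0=4p^{k-2}$, and Eq. (4) gives $\rho(N_0)\le(3e/4)^{N_0}$. So $\rho(N)\le e^{N_0}(3/4)^N$ for $N\ge N_0$. As $b_p\le p^{k-2}$, it follows that $N_p\le18p^{k-2}$.

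By minimality, $\rho(N_p)\ge e^{-b_p}/p$. Eq. (4) now yields
$$|\mathfrak W_p|\le d_p^{k-1}\exp\big(162p^{k-3}+b_p+\ln p\big)=d_p^{k-1}e^{O(b_p)}.$$
Apply Step 2 with $\kappa=k-2$ and
$$B=\sum_{p\le s}b_p=\Theta\big(s^{k-2+1/k}/\ln s\big)=\Theta(\Lambda).$$
Here $B/A\to\infty$ and $|\mathfrak G|\le n^{k-1}e^{O(B)}$. Eq. (5) proves (a).

*Step 4: part (b).* Take $N_p=\lceil p^{k-2+\theta}\rceil$. As $p\to\infty$, Eq. (4) gives $R_p/d_p\le d_p^{-\theta+o(1)}$, while $|\mathfrak W_p|\le(pN_p)^{N_p}=d_p^{k-1+\theta+o(1)}$. Since $A=o(\ln n)$, Step 2 applies with $B=(\theta-o(1))\ln n$. ∎

## Appendix C. Proof of Theorem 3

**Lemma C.1.** *In a 4-exact pair, the group has no invariant set of size $m$ with $2\le m\le n-2$.*

*Proof.* Suppose it has one, and let $m'=n-m$. Consider the 4-tuples whose first $4-j$ entries lie in this set and whose last $j$ entries lie outside it. They form a union of orbits. By Eq. (1), the numbers
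$$a_j=\frac{(m)_{4-j}(m')_j}{(n-1)_3},\qquad0\le j\le4,$$
are integers. Hence so is $H=\det(a_{i+j})_{i,j=0}^2$.

Extract the factor $(m)_{2-i}(m')_i/(n-1)_3$ from row $i$. The row becomes $(x(x-1),\,xy,\,y(y-1))$, where $x=m-2+i$ and $x+y=n-2$. Adding columns to one another turns it into
$$\big(x(x-1),\ (n-3)x,\ (n-2)(n-3)\big).$$
The three values of $x$ are consecutive, so this matrix has determinant $-2(n-2)(n-3)^2$. Therefore
$$H=-\frac{2m^2m'^2(m-1)(m'-1)}{(n-1)^3(n-2)^2(n-3)}.$$
Using $mm'\le n^2/4$ and $(m-1)(m'-1)\le(n-2)^2/4$, we obtain
$$0<|H|\le\frac{n^4}{32(n-1)^3(n-3)}<1,$$
a contradiction. ∎

**Proof of Theorem 3.** By Lemma C.1, either $\mathfrak G$ fixes a node or it is transitive.

*Suppose $\mathfrak G$ fixes a node.* Only one window starts at that node, and every orbit contains a window. So the $k$-tuples starting there form a single orbit. This means that $\mathfrak G$ is $(k-1)$-transitive on the other $n-1\ge25$ nodes, and Theorem A.1 gives (a) or (b).

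*Suppose $\mathfrak G$ is transitive.* For $j\le4$, the size of an orbit $O$ on $S^{(j)}$ is divisible by $n$, and also by $(n-1)_{j-1}$ by Eq. (1). Since $(n-1)_{j-1}\equiv\pm(j-1)!\pmod n$,
$$\text{the density }|O|/(n)_j\text{ is a multiple of }1/\gcd\big(n,(j-1)!\big).\tag{6}$$
For $j=2$, this says that $\mathfrak G$ is 2-transitive. For $j=3$, it says that there is one orbit on triples or two of equal size. So Theorem A.2 applies.

If $\mathcal A_n\not\le\mathfrak G$, Theorems A.1 and A.2 leave three cases. Each contradicts Eq. (6) for $j=4$.

- If $\mathfrak G=\mathrm{AGL}_d(2)$, the zero-sum orbit has density $1/(n-3)<1/6$.
- If three-point stabilizers are trivial, every orbit on 4-tuples has density at most $1/(n-3)<1/6$.
- If $\mathfrak G\le\mathrm{P\Gamma L}_2(q)$ with $q=n-1\ge25$, every such orbit has density at most $\log_pq/(q-2)$. For odd $q$, Eq. (6) requires $q-2\le6\log_3q$. For even $q$ we have $\gcd(n,6)\le3$, so it requires $q-2\le3\log_2q$. Both inequalities fail.

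Hence $\mathcal A_n\le\mathfrak G$, and (a) holds. ∎

## Appendix D. Proof of Theorem 4

**Theorem D.1** (Kahn [12]). *For every $r$ and $\epsilon>0$ there is $\zeta>0$ with the following property. Suppose the edges of an $r$-uniform hypergraph have nonnegative weights of total $w$. Suppose also that the edges through any vertex weigh at most 1 in total, and those through any two vertices at most $\zeta$. Then there is a matching with at least $(1-\epsilon)w$ edges.*

**Lemma D.2** (Montgomery [13]). *Let $Z$ be a sufficiently large finite set, and let $0\le s\le|Z|$. There is a bipartite graph of maximum degree at most 100, with sides $X$ and $Y\sqcup Z$ and with $|X|=3|Z|$, in which $X$ can be perfectly matched to $Y\cup Z'$ for every $s$-subset $Z'\subseteq Z$.*

The statement in [13] has $|X|=3z$ and $|Y_0|=|Z_0|=2z$, and allows any $z$-subset of $Z_0$. To obtain the form above, take $z=|Z|$, move $z-s$ vertices from $Z_0$ to $Y_0$, and delete $s$ further vertices of $Z_0$.

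### D.1 Connectors and Switches

Let $V=\mathbb F_q\cup\{\infty\}$, $\Gamma=\mathrm{PGL}_2(q)$ and $C=\mathbb F_q\setminus\{0,1\}$. Every 4-tuple of distinct points is a $\Gamma$-image of $(1,\infty,0,c)$ for a unique $c\in C$. We call $c$ its *color*; it is a normalization of the cross-ratio. Points and colors are regarded as different objects. The *type* of a color is its class modulo nonzero squares. There are $\nu=2$ types for odd $q$ and $\nu=1$ for even $q$.

A *path* is a sequence of at least three distinct points, and a *triple* is a path with three points. The colors of a path are those of its windows of four consecutive points. The path is *rainbow* if they are distinct. We must find a rainbow path through all of $V$.

When three positions of a window are fixed, its color is a bijective function of the remaining point, by sharp 3-transitivity. This gives the following fact.

$(\star)$ *If one point of a window is drawn uniformly from $\Omega(q)$ points, independently of the others, then conditionally on the others its color takes any given value with probability $O(1/q)$.*

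We use three kinds of building blocks.

- A *connector* between disjoint triples $A,B$ is a rainbow path $Az_1z_2z_3z_4B$.
- A *point switch* for $v_1,\dots,v_d$ consists of rainbow paths $W_1,\dots,W_d$ with common first and last triples. They have the same color set, and $W_i$ has point set $U\sqcup\{v_i\}$ for a fixed $U$.
- A *color switch* for $c_1,\dots,c_d$ consists of rainbow paths $W_1,\dots,W_d$ with common first and last triples, where $W_i$ has color set $K\sqcup\{c_i\}$ for a fixed $K$. Their other points may differ.

In each case, the *new elements* are all points and colors that occur, other than the prescribed ones.

**Lemma D.3.** *There is an absolute constant $\eta>0$ such that the following holds for large $q$. Let $F$ be a set of at most $\eta q$ points and colors, and let $1\le d\le100$. Each of the following exists with all new elements outside $F$: (a) a connector between any two disjoint triples; (b) a point switch for any $d$ points; (c) a color switch for any $d$ colors of the same type.*

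*Proof.* Each construction is random and has boundedly many new elements. We check that each new element takes any given value with probability $O(1/q)$, and that unwanted coincidences have probability $O(1/q)$. The failure probability is then $O(\eta+1/q)<1$.

(a) Draw $z_1,\dots,z_4$ independently and uniformly. The seven windows contain seven different nonempty sets of the $z_i$. So among any two windows, one has a random point that the other lacks, and $(\star)$ applies.

(b) Draw the points of two triples $A,B$ and points $y_0,\dots,y_d$ independently and uniformly. By $(\star)$, the paths $Ay_jB$ have $4(d+1)$ distinct colors with probability $1-O(1/q)$.

Independently for $1\le j\le d$, draw $g_j\in\Gamma$ uniformly subject to $g_jy_j=y_j$ and $g_jy_0=v_j$. By sharp 3-transitivity, each point of $g_jA$ and $g_jB$ is uniform on $V\setminus\{y_j,v_j\}$. For $1\le i\le d$, consider the $d+1$ paths
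$$Ay_iB,\qquad g_i(Ay_0B),\qquad g_j(Ay_jB)\quad(1\le j\le d,\ j\ne i).$$
Their colors are always those of $Ay_0B,\dots,Ay_dB$. Their middle points are $y_1,\dots,y_d$ and $v_i$. Their end triples do not depend on $i$. Joining them in a fixed order, by connectors from (a) that avoid all earlier choices, gives $W_i$.

(c) Since the colors have the same type, there are $\tau_1,\dots,\tau_d\in\mathbb F_q^*$ for which $c_j\tau_j^2$ does not depend on $j$. After multiplying all $\tau_j$ by a common factor, we may assume that no nonempty subproduct of them equals 1. Only boundedly many factors are excluded by this condition.

Draw a random triple $B$ in $\mathbb F_q^*$, and let $\mu B$ and $B^{-1}$ denote its images under $x\mapsto\mu x$ and $x\mapsto1/x$. As in (a), draw independent connectors
$$P:(\infty,0,1)\to B,\qquad I:B\to B^{-1},\qquad T_j:B\to\tau_jB\quad(1\le j\le d).$$
To build $W_i$, glue the paths
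$$(1,\infty,0,c_i),\qquad c_iP,\qquad c_iT_i,\qquad c_i\tau_iI$$
along their shared triples. The result ends at $c_i\tau_iB^{-1}$. Then treat each $j\ne i$ in turn: if the current end is $\mu B^{-1}$, append the image of $T_j$ under $x\mapsto\mu/x$, which ends at $(\mu/\tau_j)B^{-1}$. The last triple is
$$\frac{c_i\tau_i^2}{\tau_1\cdots\tau_d}\,B^{-1},$$
which does not depend on $i$. The colors of $W_i$ are $c_i$ and those of $P,I,T_1,\dots,T_d$, and $(\star)$ applies to the latter.

It remains to check that $W_i$ has distinct points. After the first four points, the gluing points have the form $\mu b$ or $\mu/b$ with $b\in B$. Within each form the multipliers $\mu$ are distinct, by the subproduct condition. So coincidences among all these points have probability $O(1/q)$. The other points of $W_i$ are independent and uniform, because each connector is used once.

Finally, apply one uniformly random element of $\Gamma$ to all the $W_i$. This makes each point uniform and preserves the colors. ∎

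### D.2 An Almost Complete Cover

**Lemma D.4.** *Fix $\epsilon>0$ and let $q$ be large. Let $V'\subseteq V$ and $C'\subseteq C$ satisfy $|V'|=|C'|\ge q/2$. There are at most $\epsilon q$ rainbow paths within $V'$ and $C'$, disjoint in points and in colors, that miss at most $\epsilon q$ points of $V'$ and $\epsilon q$ colors of $C'$.*

*Proof.* Fix an integer $L\ge\max(4,4/\epsilon)$, and draw $\boldsymbol x=(x_1,\dots,x_L)$ uniformly from $(V')^L$. We claim that, conditionally on any event $x_i=v$, the color sequence of $\boldsymbol x$ is within $o(1)$ of uniform on $C^{L-3}$ in total variation. The error is uniform in $i,v,V'$.

At a cost of $O(1/q)$, we may draw the other coordinates from $U=V'\setminus\{v\}$. Let $P(\boldsymbol c)$ be the probability that $\boldsymbol x$ is a path with color sequence $\boldsymbol c$. A path is determined by its first triple and its color sequence. Hence two such paths with equal color sequences differ by an element of the stabilizer $\Gamma_v$, and
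$$\sum_{\boldsymbol c}P(\boldsymbol c)^2\le\sum_{g\in\Gamma_v}\left(\frac{|U\cap g^{-1}U|}{|U|^2}\right)^{L-1}.$$
The group $\Gamma_v$ has order $q(q-1)$ and is 2-transitive on $V\setminus\{v\}$. So for random $g\in\Gamma_v$, the size $|U\cap g^{-1}U|$ has mean $|U|^2/q$ and variance at most $q$. Its ratio to its mean is bounded and tends to 1 in probability. The right side is therefore $(1+o(1))|C|^{-(L-3)}$. Since $\sum_{\boldsymbol c}P(\boldsymbol c)=1-o(1)$, Cauchy–Schwarz proves the claim.

Let $E$ be the event that $\boldsymbol x$ is a rainbow path with all colors in $C'$. By the claim,
$$\Pr(E\mid x_i=v)=(|C'|/|C|)^{L-3}+o(1),$$
which is bounded away from zero. Given $E$, each point is therefore within $o(1)$ of uniform on $V'$, and each color is within $o(1)$ of uniform on $C'$.

View each such path as an edge consisting of $L$ points and $L-3$ colors, with weight $(|V'|/L)\Pr(\boldsymbol x\mid E)$. Weights of equal edges are added. Summed over all points and colors, the load in excess of 1 is $o(q)$. We can thus make all loads at most 1 by removing weight $o(q)$.

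By $(\star)$, two given elements both occur in $\boldsymbol x$ with probability $O(q^{-2})$, so their joint load is $O(1/q)$. Theorem D.1 gives $|V'|/L-o(q)$ disjoint paths. They miss $o(q)$ points and at most $3q/L+o(q)$ colors. ∎

### D.3 Completing the Ordering

**Proof of Theorem 4.**

*Step 1: a reservoir.* Let $\gamma>0$ be a small absolute constant. We find $\delta>0$ and a set $R$ of at most $3\gamma q$ points and colors such that, whenever $|F|\le\delta q$:

- **(R1)** any two disjoint triples have a connector with new elements in $R\setminus F$;
- **(R2)** every color occurs on some four points of $R\setminus F$;
- **(R3)** every triple can be extended by a point of $R\setminus F$, producing a color in $R\setminus F$ of any prescribed type.

There are $O(q^6)$ requirements. Without the restriction to $R\setminus F$, each has $\Omega(q)$ solutions using pairwise disjoint sets of at most 11 elements. For (R1), apply Lemma D.3(a) repeatedly. For (R2), choose $\Gamma$-images of one 4-tuple greedily. For (R3), use the bijection between fourth points and colors.

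Put each element into $R$ independently with probability $\gamma$. By Chernoff's bound, with high probability $|R|\le3\gamma q$ and every requirement has more than $\delta q$ disjoint solutions in $R$. This gives (R1)–(R3).

By (R3), $R$ has more than $\delta q$ points and more than $\delta q$ colors of each type. Put $t=\lfloor\delta q/5\rfloor$.

*Step 2: an absorber.* All switches and connectors in this step are chosen by Lemma D.3, with new elements avoiding $R$ and all earlier choices.

For each type, apply Lemma D.2 with $Z$ the colors of that type in $R$, and $s=|Z|-t$. Identify $Y$ with unused colors of the same type outside $R$. For each $x\in X$, take a color switch for the neighbors of $x$.

Let $Z^*$ consist of the points of $R$ and all points of the color switches outside their end triples. Selecting one path from every color switch uses a number $\ell$ of points of $Z^*\setminus R$, and $\ell$ does not depend on the selection. Apply Lemma D.2 to $Z^*$ with $s^*=|Z^*|-\ell-\nu t$. Identify $Y^*$ with unused points outside $R$, and take a point switch for the neighbors of each $x\in X^*$.

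Join all switches in series by connectors, and let $B_0$ be the last triple. Let $V_0$ and $C_0$ be the sets of all points and colors involved, including $R$. Their total size is $O(\gamma q)$, with an absolute implied constant. For small $\gamma$ this is below $\min(\eta,1/3)\,q$, which justifies the choices.

The construction has the following property.

> If $D\subseteq R$ consists of $\nu t$ points and $t$ colors of each type, then some rainbow path ending at $B_0$ uses exactly $(V_0\cup C_0)\setminus D$.

Indeed, for each type, a matching of $X$ to $Y\cup(Z\setminus D)$ selects one path from each color switch. Exactly $s^*$ points of $Z^*\setminus D$ then remain unused. A matching of $X^*$ to these points and $Y^*$ selects one path from each point switch.

A rainbow path has three more points than colors, so $|V_0|=|C_0|+3$. Thus $V'=V\setminus V_0$ and $C'=C\setminus C_0$ have equal size, which is at least $q/2$.

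*Step 3: the remaining elements.* Apply Lemma D.4 to $V'$ and $C'$ with $\epsilon=\delta/200$. Complete each missed point to a triple with two points of $R$. Realize each missed color on four points of $R$ by (R2). Starting from $B_0$, join the resulting paths, at most $3\epsilon q$ in number, by (R1). At every stage we use previously unused elements of $R$, at most $39\epsilon q<t$ in total.

Now extend the free end by (R3) until exactly $t$ colors of $R$ of each type have been used. At most $5t\le\delta q$ elements of $R$ are used altogether, so every step is possible.

The resulting rainbow path has $|C'|+\nu t$ colors, and hence $|V'|+\nu t$ points after $B_0$. It contains all of $V'$, so it uses exactly $\nu t$ points of $R$. Let $D$ be the set of its elements in $R$. Preceding it with the path from Step 2 gives a rainbow path through all of $V$. ∎

*Note.* The reservoir and absorber scheme is due to Rödl, Ruciński and Szemerédi [14], and the use of a matching template to Montgomery [13]. Müyesser and Pokrovskiy [4] used absorption to sequence groups. The new ingredients here are the two switches and the equidistribution claim in Lemma D.4.

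## Appendix E. Proof of Corollary 5

*Proof.* The lower bounds follow from Theorem 3 and Eq. (3). For the upper bounds, we take a group that fixes a node $*$ and is $(k-1)$-transitive on the others. The tuples with $*$ in a given position form an orbit of size $(n-1)_{k-1}$ containing one window. So Eq. (1) needs checking only for tuples that avoid $*$.

*The group $\mathcal A_{n-1}$.* For $k\le n-3$, these tuples form one orbit of size $(n-1)_k$. It contains $n-k$ windows of any arrangement, as required.

*The group $\mathrm{PGL}_2(q)$, with $n=q+2$ and $k=4$.* There are $q-2$ such orbits, each of size $(n-1)_3$. Close the ordering from Theorem 4 through $*$. Each orbit then contains one window.

*The group $\mathrm{AGL}_d(2)$, with $n=2^d+1$, $d\ge5$ and $k=4$.* There are two such orbits, and the zero-sum orbit has size $(n-1)_3$. It suffices to order $\mathbb F_{2^d}$ so that exactly one window has sum zero. For a primitive element $\omega$, take
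$$1+\omega,\ 0,\ 1,\ \omega,\ \omega^2,\ \dots,\ \omega^{2^d-2},$$
with the second occurrence of $1+\omega$ deleted. The first window has sum zero. Every other window has sum $\omega^if(\omega)$ for a nonzero $f\in\mathbb F_2[x]$ of degree at most $4<d$, and this sum is nonzero. ∎

**Remark.** The bound $n\ge26$ cannot be lowered. The first construction works for any $k$-transitive group on $n-1$ nodes, so the Mathieu group $M_{24}$ gives a 5-exact pair with $n=25$.

## Appendix F. Proof of Theorem 6

**Theorem F.1** (Jarník [15]). *A strictly convex arc of length $\ell\ge1$ contains $O(\ell^{2/3})$ integer points, with an absolute implied constant.*

**Proof of Theorem 6.** Appendix E gives $E_3(n)\le(n-1)!/2$ for $n\ge6$. Consider a 3-exact pair of smaller order with $6\le n\le X$.

Suppose first that the group fixes a node or is transitive. The fixed-node argument of Appendix C, or Eq. (6) with $j=2$, shows that it is 2-transitive on $n-1$ or $n$ nodes. By Theorem A.3, this happens for $O(X/\ln X)$ values of $n$.

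Otherwise there is an invariant set of size $m$ with $2\le m\le n-2$. Let $m'=n-m$. By Eq. (1) for pairs and triples,
$$u=\frac{mm'}{n-1}\qquad\text{and}\qquad\frac{u(m-1)}{n-2}$$
are integers. Put $a=\gcd(m-1,n-2)$ and $s=(n-2)/a$. Then $u=bs$ for an integer $b$, and $1\le b\le a$ because $0<u\le n-2$.

The identity $(m-1)(m'-1)=(u-1)(n-1)$ shows that $u>1$. It also shows that $a^2\mid u-1$, since $a$ divides both $m-1$ and $m'-1$ and is coprime to $n-1$.

If $a>X^{1/9}$, there are at most $\sum_{a>X^{1/9}}X/a^2=O(X^{8/9})$ possible pairs $(a,u)$. Each allows $X^{o(1)}$ divisors $s$ of $u$, and $n=as+2$.

If $a\le X^{1/9}$, there are at most $X^{2/9}$ pairs $(a,b)$. For each, the point $(m,n)$ lies on the conic
$$a\,m(n-m)=b(n-1)(n-2).$$
Its doubled coefficient matrix has determinant $2ab(b+2a)\ne0$, so the conic is nondegenerate. It meets $[0,X]^2$ in boundedly many strictly convex arcs of length $O(X)$. By Theorem F.1, these contain $O(X^{2/3})$ integer points.

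The last two cases contribute at most $X^{8/9+o(1)}$ values of $n$, which completes the proof. ∎
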